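# Segment lengths under an isochore distribution when there are no isochores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what segmentation with a minimum segment length $m$ reports on a sequence of length $n$ that has no segments. We consider stationary ergodic sequences that are fitted equally well by their two best segment classes, and whose log-likelihood ratio obeys an invariance principle. As $m$ and $n/m$ grow, almost every position is classified with near certainty, and the segment lengths, divided by $m$, follow a universal law. We show that this limit law is singular at the cutoff. The number of segments shorter than $(1+\varepsilon)m$ per $m$ positions is asymptotic to $\gamma\sqrt\varepsilon/\Gamma(3/4)^2$ as $\varepsilon\to0$, where $\gamma$ is the growth rate of the variation of Brownian motion along partitions with gaps of at least one. An excess of segments near the minimum length is therefore not, by itself, evidence of heterogeneity.

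## 1 Introduction

Let $X_1\cdots X_n$ be a sequence over a finite alphabet, and let each class $z$ in a finite set have letter probabilities $p_z(x)>0$. A *segmentation* labels every position with a class, and its *segments* are the maximal runs of one label. It is *valid* if no segment is shorter than $m$. Csűrös, Cheng, Grimm, Halawani and Landreau [1] introduced the uniform prior on valid segmentations, the *isochore distribution*. They gave linear-time algorithms for the best segmentation and for the posterior probability $q_z(i)$ that position $i$ has class $z$.

Their motivation was the disputed theory that vertebrate genomes are mosaics of long homogeneous regions [2, 3]. On human chromosome 19 they found that most positions are classified with high confidence, and that many segments are barely longer than $m$. They were cautious about the first finding, and took the second as a hint of heterogeneity below the cutoff.

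The goal of this paper is to determine what the method reports when there is nothing to find. We show that both findings occur for independent, identically distributed letters whose composition lies on the border between two classes. We also compute the excess of short segments exactly to first order.

The closest earlier work charges a penalty for each boundary instead of imposing a minimum length. Dunlap [4] constructs the optimal penalized partition of a Brownian path and estimates its value. Collin, Giacomin and Hu [5] show that the domain walls of a random field Ising chain with strong interaction lie near the extrema of Neveu and Pitman [6], which form a renewal process. That description does not apply under a minimum length, because short segments push on one another in chains. Bai and Perron [7] derive null limits for test statistics with a minimum length and a bounded number of breaks. To our knowledge, the distribution of spurious segment lengths under a minimum length has not been analyzed before.

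### 1.1 Model and results

**Definition 1.** *A stationary ergodic sequence is* balanced *if exactly two classes, written $+$ and $-$, maximize $\mathbb E\log p_z(X_1)$, and if*
$$\frac1{2\varsigma\sqrt m}\sum_{i\le mt}\log\frac{p_+(X_i)}{p_-(X_i)}$$
*converges in law to standard Brownian motion $B(t)$ as $m\to\infty$, for some $\varsigma>0$.*

Uniformly random DNA is balanced for the classes with 30% and 70% GC simulated in [1]. So is the output of a finite ergodic hidden Markov model with 50% GC on average, provided that the limiting variance is positive. If a single class is best, the argument of §2.2 shows that only $o(n/m)$ segments are reported.

**Theorem 1.** *There is a measure $\nu$ on $[1,\infty)$, of total mass in $(0,1]$, such that the following holds for every balanced sequence as $m\to\infty$ and $n/m\to\infty$. For a best segmentation, or for a sample from the posterior, and for every bounded continuous $\varphi$,*
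$$\frac mn\sum_{\text{segments}}\varphi\Big(\frac{\text{length}}m\Big)\to\int\varphi\,d\nu\qquad\text{in probability.}$$
*For every $\eta>0$, the fraction of positions with $\max_zq_z(i)>1-\eta$ tends to 1 in probability.*

The behavior of $\nu$ at the cutoff involves the constant
$$\gamma=\lim_{T\to\infty}\frac1T\max\Big\{\sum_i|B(t_i)-B(t_{i-1})|\colon\ 0=t_0<\dots<t_k=T,\ \ t_i-t_{i-1}\ge1\Big\}.$$
The limit exists in probability (§2.1), and the unit partition gives $\gamma\ge\sqrt{2/\pi}$.

**Theorem 2.** *As $\varepsilon\to0$,*
$$\nu\big([1,1+\varepsilon)\big)\sim\frac{\gamma}{\Gamma(3/4)^2}\,\sqrt\varepsilon .$$

In particular, the limiting fraction of segments shorter than $(1+\varepsilon)m$ exceeds $0.53\sqrt\varepsilon$ for small $\varepsilon$. A bounded length density would give $O(\varepsilon)$.

The proof computes in two ways how fast the optimal score falls when the minimum length grows. Brownian scaling gives one answer, and the other comes from the segments that are tight against the constraint. Molchan [8] similarly obtains a persistence exponent from the derivative of an expected maximum. Section 3 solves the problem for one tight segment, and Section 4 shows that chains and other coincidences of tight segments are negligible. Below, $C$ and $c$ are positive absolute constants that may change from line to line.

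## 2 The limiting segmentation

### 2.1 Ground states

Let $B$ be two-sided Brownian motion and $\mu\in[1,2]$. A segmentation $z\colon\mathbb R\to\{\pm1\}$ is *$\mu$-valid* if all its segments have length at least $\mu$. The *slack* of a bounded segment is its length minus $\mu$. For a continuous path $f$, changing $z$ to $z'$ on a bounded set *gains* $\int(z'-z)\,df$. A point $j\in20\mathbb Z$ is an *anchor* of $f$ if
$$\sup_{|t|\le10}|f(j+t)-f(j)-5t|<1 .$$

**Lemma 1.** *If $j$ is an anchor and a $\mu$-valid $z$ is not $+$ throughout $(j-4,j+4)$, then relabeling a subinterval of $[j-10,j+10]$ as $+$ preserves validity and gains at least 6.*

*Proof.* Take a $-$ segment meeting $(j-4,j+4)$. If it lies in $[j-10,j+10]$, relabel all of it. Otherwise it contains a stretch of length 6 inside that interval, and we relabel the middle third of the stretch. Relabeling a length $\ell\ge1$ gains at least $2(5\ell-2)$. □

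Fix $T\in20\mathbb N$. Let $\mathcal Z_\mu$ be the set of $\mu$-valid segmentations that are $+$ outside $[0,T]$. It is a finite union of compact polytopes. The *score* of $z\in\mathcal Z_\mu$ is
$$\int(z-1)\,df=2\sum_i\sigma_if(t_i),$$
where the $t_i$ are its boundaries and $\sigma_i$ is the class to the left of $t_i$. Let $\Phi(\mu)$ be the maximum score, and call the maximizers *optimal*. If $0$ and $T$ are anchors, then optimal boundaries lie in $[4,T-4]$ by Lemma 1.

**Lemma 2.** *(a) Let $U$ be a fixed finite union of closed intervals, possibly empty, and let $\mu$ be a function of the increments of $B$ in $U$. Almost surely, all optimal segmentations for $B$ agree outside $U$.*

*(b) If $0$ and $T$ are anchors of $f$ and $0\le\mu'-\mu\le1/T$, then $0\le\Phi(\mu)-\Phi(\mu')\le2T\omega_f(T(\mu'-\mu))$, where $\omega_f$ is the modulus of continuity on $[0,T]$.*

*Proof.* (a) Add a drift $\lambda$ to $B$ on a rational interval $I\subset[0,T]\setminus U$. Then $\Phi$ is convex in $\lambda$, so it is differentiable off a countable set. The increment over $I$ is Gaussian, and independent of the bridge on $I$ and of the other increments. Hence $\Phi$ is almost surely differentiable at $\lambda=0$, and $\int_Iz$ is the same for all maximizers. (This is a standard argument; compare [9].)

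(b) Move the $i$th boundary of an optimal segmentation to the right by $i(\mu'-\mu)$. □

The score is Lipschitz in $f$, so (b) has a useful consequence. Near a path with anchors at $0$ and $T$, limits of optimal segmentations are optimal as $f$ and $\mu$ vary.

A *ground state* is a $\mu$-valid segmentation of $\mathbb R$ that no valid bounded change improves. The anchors of $B$ occur independently, with positive probability. By Lemmas 1 and 2(a), there is almost surely exactly one ground state $z^\mu$: the concatenation of the optimal segmentations between consecutive anchors. Uniqueness implies that $z^\mu$ is stationary, ergodic, symmetric in sign, and distributed as $z^1(\cdot/\mu)$. In particular, all its segments are bounded. We define $\nu(E)$ as the expected number of segments of $z^1$ that start in $[0,1)$ and have length in $E$.

Let $\mathcal G_T$ be the event that $0$ and $T$ are consecutive anchors, so that $\mathbb P(\mathcal G_T)\le Ce^{-cT}$. Let $N_\varepsilon(\mu)$ be the number of segments with slack below $\varepsilon$ in the optimal member of $\mathcal Z_\mu$. The maximizer in the definition of $\gamma$ agrees with $z^1$ between its first and last interior anchors, and the two ends contribute $O(1)$ in probability. The ergodic theorem and scaling therefore show that $\gamma$ exists and that, for $\varepsilon<1$,
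$$\frac\gamma{\sqrt\mu}=\frac1{20}\sum_T\mathbb E[\Phi(\mu);\mathcal G_T],\qquad
\frac{\nu([1,1+\varepsilon/\mu))}\mu=\frac1{20}\sum_T\mathbb E[N_\varepsilon(\mu);\mathcal G_T].\tag1$$

### 2.2 Convergence

*Proof of Theorem 1.* Measure positions in units of $m$, and take a window $[-A,A]$ inside the sequence. Call a valid segmentation *stable* if no valid change inside the window raises its log-likelihood by more than $m^{1/4}$. Best segmentations are stable. Given the labels outside the window, there are only $m^{O(1)}$ valid ways to fill it. So a posterior sample is unstable with probability at most $m^{O(1)}e^{-m^{1/4}}$, whatever the sequence.

By Skorokhod's representation, we may assume that the process in Definition 1 converges to $B$ uniformly on the window. By the ergodic theorem, we may also assume that the cumulative log-likelihood ratio of any third class against $+$, divided by $m$, converges uniformly to a line of negative slope.

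For large $m$, the relabeling in Lemma 1 then shows two things about every stable segmentation. It uses only the classes $\pm$ on $[-A+6,A-6]$. It is $+$ within distance 4 of each anchor of $B$ in $[-A+16,A-16]$.

Between two such anchors, rounding the boundaries of $z^1$ down to multiples of $1/m$ preserves validity. Stability therefore forces a score within $o(1)$ of the optimum. By compactness and uniqueness, the boundaries of all stable segmentations converge there to those of $z^1$.

Fix an integer $A'$. For large $A$, with probability close to 1, all segments of $z^1$ meeting $[0,A']$ lie between two such anchors. Hence the sum of $\varphi(\text{length}/m)$ over segments starting in $[0,A')$ converges in law to the same sum for $z^1$. After division by $A'$ these sums are bounded, and the latter tends to $\int\varphi\,d\nu$ in $L^1$ as $A'\to\infty$. By stationarity, the convergence is uniform in the position of the window. Averaging over consecutive stretches of $A'm$ positions proves the first claim.

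Almost surely $0$ is not a boundary of $z^1$. So, with probability tending to 1, all stable segmentations agree at $0$. This proves the second claim. □

## 3 One tight segment

From now on $r$ is a sufficiently small power of 2, and we put $L=\log(1/r)$ and $h=L\sqrt r$.

### 3.1 Two Brownian motions sharing a time budget

The two ends of a tight segment compete for its slack. Accordingly, let $W,W'$ be independent standard Brownian motions, and define
$$M(w)=\max\{W(u)+W'(v)\colon u,v\ge0,\ u+v\le w\},\qquad
\mathcal R_\varepsilon=\{w\ge0\colon M(w-\varepsilon)<M(w)\},$$
with $M(w)=-\infty$ for $w<0$. Let $\tau,\tau'$ be the left-continuous first passage times of $W,W'$. The inverse of $M$ is
$$D(x)=\min_{0\le k\le x}Y_x(k),\qquad Y_x(k)=\tau(k)+\tau'(x-k),$$
and $dM$ is the image of Lebesgue measure under $D$. A *flat* is an interval $[D(x),D(x+)]$ of positive length.

Almost every $w$ lies inside a flat. Indeed, if a fixed $w$ does not, then some maximizer has $u+v=w$, with both motions at their running maxima. The cases $u=0$ and $u=w$ have probability zero. By Lévy's theorem, the remaining case requires independent Brownian motions with $B_1(u)=B_2(w-u)=0$. On compact subintervals of $(0,w)$, this pair is absolutely continuous with respect to a planar Brownian motion, which misses the origin.

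We next describe the flats. If $D$ jumps at $x$ and $\ell$ minimizes $Y_x$, then $\tau$ jumps at $\ell$ and $\tau'$ jumps at $x-\ell$. Almost surely no $x$ is a sum of jump levels in two ways. Since $D(x+)=\inf_{k+k'>x}(\tau(k)+\tau'(k'))$, it follows that $D(x+)=\inf_{k\ne\ell}Y_x(k)$. Thus flats longer than $y$ correspond to pairs of jump levels $\ell,\ell'$ for which, with $x=\ell+\ell'$,
$$\inf_{k<\ell}Y_x(k)>Y_x(\ell)+y\qquad\text{and}\qquad\inf_{k>\ell}Y_x(k)>Y_x(\ell)+y.\tag2$$

To count these pairs, we encode the paths by their excursions below the running maximum. Place the excursion of $W$ from level $k<x$ at position $k$, and that of $W'$ at position $x-k$, each labeled by its path. We call such a configuration a *word* of length $x$. By Itô's theorem it is a Poisson process, whose law we denote by $P_x$. After reaching level $x$, the paths continue as independent Brownian motions. The *mirror image* of a word reverses its order and exchanges the labels.

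The process $Y_x-Y_x(0)$ jumps up by the duration of each $W$-excursion and down by the duration of each $W'$-excursion. It is symmetric stable, with characteristic exponent
$$\sqrt{-2i\theta}+\sqrt{2i\theta}=2|\theta|^{1/2}.$$
For fixed $x$, it almost surely has a unique minimizer $\ell$. Then $(\tau(\ell),\tau'(x-\ell))$ is the only maximizer for $M(D(x))$.

For an infinite Poisson word, normalize the local time of this process at its infimum so that the inverse local time has Laplace exponent $\sqrt q$. Let $\mathbf U$ be the law of the word stopped at inverse local time $t$, integrated over $t>0$. Let $\mathbf n$ be the Itô measure of the *ladder words*, the pieces between successive infima. A ladder word includes its final jump, which lowers the infimum by an amount $H$. We use two facts from fluctuation theory [10; 11, Ch. VI].

1. Under $\int_0^\infty P_x\,dx$, the part of the word before the minimum and the mirror image of the part after it have joint law $\mathbf U\otimes\mathbf U$. This is the splitting at the minimum up to an exponential time of rate $q$, where each part has law $\sqrt q\,e^{-q\cdot\text{length}}\,\mathbf U$.
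2. By the Wiener–Hopf factorization, the ladder height process has Laplace exponent $\sqrt2\,\lambda^{1/4}$. Hence $\mathbf n(H>y)=\sqrt2\,y^{-1/4}/\Gamma(3/4)$.

Apply Mecke's formula [12, Ch. 4] to the sum over pairs $\ell,\ell'$. The word splits into two independent parts. The first is a Poisson word of length $\ell$ followed by one extra $W'$-excursion. The second is the mirror image of such a word, with length $\ell'$. Both lengths have Lebesgue measure as their law.

Condition (2) says that the extra jump in each part lowers the infimum by more than $y$. By the compensation formula, each part then has the law of a $\mathbf U$-word followed by a ladder word from $\mathbf n(\,\cdot\,;H>y)$.

Comparison with Fact 1 shows that a word with a flat longer than $y$ is an ordinary word with two independent ladder words inserted at its minimum. The total mass of the insertion is $\mathbf n(H>y)^2$. So, for $F\ge0$,
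$$\mathbb E\sum_{x\colon D(x+)-D(x)>y}F(W,W',D(x))
=\frac{2}{\Gamma(3/4)^2\sqrt y}\;\mathbb E\int_0^\infty F\big(W_{x,y},W'_{x,y},D(x)+\Delta_y\big)\,dx.\tag3$$
Here $W_{x,y}$ and $W'_{x,y}$ are $W$ and $W'$ with one path piece spliced into each, at the optimal times for level $x$, and $\Delta_y\ge0$. The two pieces and $\Delta_y$ are independent of $(W,W')$. They are Brownian rescalings of those for $y=1$, with durations multiplied by $y$ and heights by $\sqrt y$.

By continuity of the paths, a finite word contains only finitely many ladder words that encode a path piece of oscillation above $a$. The $\mathbf n$-measure of such ladder words is therefore finite, and equals $Ca^{-1/2}$ by scaling. Consequently,
$$\mathbb P(\text{the spliced pieces have total oscillation}>a)\le C(y/a^2)^{1/4}.\tag4$$

The following lemma is an analogue, for two motions, of Lévy's description of local time by neighborhoods of the zero set.

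**Lemma 3.** *Let $\kappa=4/\Gamma(3/4)^2$, and let $\Omega$ be the sum of the oscillations of $W$ and $W'$ on $[0,5r]$.*

*(a) Let $F(W,W',w)$ be a bounded Borel function that vanishes for $w>w_0$, depends only on the paths on $[0,w_0]$, and is continuous at $\mathbb P(d\omega)\,dM(w)$-almost every point. Then*
$$\lim_{\varepsilon\to0}\varepsilon^{-1/2}\,\mathbb E\int_{\mathcal R_\varepsilon}F\,dw=\kappa\,\mathbb E\int F\,dM .$$

*(b) $\mathbb E\,|\mathcal R_\varepsilon\cap[0,w_0]|\le C\sqrt{\varepsilon w_0}$.*

*(c) $\mathbb E\big[\,|\mathcal R_\varepsilon\cap[0,5r]|\,;\ \Omega\ge h/2\big]\le Cr^3\sqrt\varepsilon$.*

*Proof.* Up to a null set, $\mathcal R_\varepsilon$ consists of the points $D(x)+y$ with $y<\varepsilon$ and $D(x+)-D(x)>y$. Apply (3) to $F(\cdot,\cdot,\cdot+y)$ and integrate over $y\in(0,\varepsilon)$. The prefactor integrates to $\kappa\sqrt\varepsilon$. Only $x\le M(w_0)$ contributes, and $\mathbb EM(w_0)\le C\sqrt{w_0}$. This gives (b).

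As $y\to0$, the spliced paths converge locally uniformly to $W,W'$, and $\Delta_y\to0$. Dominated convergence gives (a).

For (c), note that $\mathbb P(\Omega\ge h/4)\le Ce^{-cL^2}$. This settles the case $\varepsilon\ge r^{12}$. For smaller $\varepsilon$, use (3) again. If the spliced paths have total oscillation at least $h/2$ on $[0,5r]$, then either $\Omega\ge h/4$ or the pieces have total oscillation at least $h/4>\sqrt r$. By (4), the expectation is at most
$$C\sqrt\varepsilon\,\Big(\mathbb E[M(5r);\Omega\ge h/4]+\sqrt r\,(\varepsilon/r)^{1/4}\Big)\le Cr^3\sqrt\varepsilon.\qquad\square$$

### 3.2 Boxes

A *box* of mesh $r$ is a triple $b=(s,t,\sigma)$ with $s,t\in r\mathbb Z\cap[0,T]$, $1\le t-s\le3$ and $\sigma=\pm1$. There are at most $CTr^{-2}$ boxes. The *windows* of $b$ are $[s,s+5r]$ and $[t-5r,t]$. They carry the independent Brownian motions
$$W(u)=\sigma\big(B(s)-B(s+u)\big),\qquad W'(v)=\sigma\big(B(t-v)-B(t)\big),\qquad 0\le u,v\le5r.$$
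We write $M_b$ for their function $M$, and put $w=t-s-\mu$.

A segment *occupies* $b$ if it has class $\sigma$ and equals $[s+u,t-v]$ with $0<u,v<2r$. A segmentation in $\mathcal Z_\mu$ *fits* $b$ if one of its segments occupies $b$ with slack below $r$, and all its other segments have slack above $2r$.

In that case $w<5r$. Replacing $(u,v)$ by any nonnegative pair with sum at most $w$ preserves validity, and the score depends on the pair through the term $2(W(u)+W'(v))$. So if an optimal segmentation fits $b$, its pair attains $M_b(w)$. If it is the only optimal segmentation, then
$$\text{the occupying segment has slack below }\varepsilon\iff w\in\mathcal R_\varepsilon.\tag5$$

## 4 Two tight segments

We begin with a persistence bound. Its proof uses a harmonic function for obliquely reflected Brownian motion, as in Varadhan and Williams [13].

**Lemma 4.** *Let $a\in\{0,1,\sqrt2\}$ and $\beta=1+\frac2\pi\arctan a$. For independent standard Brownian motions and $\delta>0$,*
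$$\mathbb P\Big\{\max_{0\le d\le d'\le1}\big(aW_1(d)+W_2(d')\big)\le\delta\Big\}\le C\delta^\beta .$$
*The three exponents are $1$, $3/2$ and $1.608\ldots>8/5$.*

*Proof.* Let $\overline W_1$ be the running maximum of $W_1$. Put $P=\overline W_1-W_1$, $Q=2\delta-a\overline W_1-W_2$ and $\psi(p,q)=\operatorname{Im}(p+iq)^\beta$.

On the positive quadrant, $\psi$ is harmonic and $\psi\ge cq^\beta$. The choice of $\beta$ gives $\psi_p=a\psi_q$ on $\{p=0\}$. By Itô's formula, $\psi(P,Q)$, stopped when $Q$ hits 0, is a nonnegative local martingale. It starts from at most $(2\delta)^\beta$.

Let $E$ be the event in the lemma, and let $E'=\{a\overline W_1(1)+W_2(1)\le-1\}$. On $E\cap E'$ the process is not stopped and $Q(1)\ge1$, so $\mathbb P(E\cap E')\le C\delta^\beta$. Both events are decreasing in the increments. Harris' inequality, applied on finer and finer grids, gives $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$. □

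A box $b$ is *critical* for a path $f$ if $f\in\mathcal G_T$ and, for some $\mu\in[1,2]$, some optimal segmentation has both

- a segment that occupies $b$ with slack at most $r$, and
- another segment with slack at most $4r$.

The box is *nearly critical* if it is critical for some $f$ with $\|f-B\|<h$, in the uniform norm on $[-10,T+10]$. Let $K(r,T)$ be the expected number of nearly critical boxes.

**Lemma 5.** $\displaystyle\sum_TT\,K(r,T)\le Cr^{-1/2}e^{-cL^{1/3}}$.

*Proof.* Let $\mathcal G_T^*$ be the event that no point of $20\mathbb Z\cap(0,T)$ satisfies the anchor condition with $1/2$ in place of 1. It contains every path within $1/4$ of $\mathcal G_T$, and it has probability at most $Ce^{-cT}$. Thus $K(r,T)\le CTr^{-2}e^{-cT}$, which handles $T>L^2$. We treat the other values of $T$ in two ranges.

**Case 1: $L^{1/3}<T\le L^2$.** Put $\eta=6Th$ and $R=4\eta^2L^2\le CL^8r$. A *cell* is a triple $(I,J,\sigma)$, where $I$ and $J$ are intervals of the grid $R\mathbb Z$ that meet $[4,T-4]$, and $J$ lies at least $1/2$ to the right of $I$. Let $I^*,J^*$ be the concentric intervals of triple length.

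Let $\mathcal E$ be the following event for a cell. The path lies in $\mathcal G_T^*$, and for some $\mu\in[1,2]$, the value $\Phi(\mu)$ exceeds by at least $\eta$ the score of every member of $\mathcal Z_\mu$ that has no $\sigma$-segment from $I^*$ to $J^*$.

We first count the cells for which $\mathcal E$ holds. For $0<x\le\Phi(1)$, choose $z_x\in\mathcal Z_1$ with score at least $x$ whose shortest segment is as long as possible. Suppose that $\mathcal E$ holds with the value $\mu$. Then $\Phi(\mu)\ge\eta$, since the constant segmentation has score 0. For every $x\in(\Phi(\mu)-\eta,\Phi(\mu)]$ we have $z_x\in\mathcal Z_\mu$, so $z_x$ has a $\sigma$-segment from $I^*$ to $J^*$.

Each $z_x$ has such a segment for at most $CT$ cells. Hence $\mathcal E$ holds for at most $CT\Phi(1)/\eta$ cells. Since $\Phi(1)\le CT\max_{[0,T]}|B|$, the Cauchy–Schwarz inequality gives
$$\sum_{\text{cells}}\mathbb P(\mathcal E)\le\frac Ch\,\mathbb E[\Phi(1);\mathcal G_T^*]\le Cr^{-1/2}e^{-cT}.\tag6$$

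Now suppose that a box is nearly critical, as witnessed by $f$, $\mu$ and $z$, and that its occupying segment has class $\sigma$ and runs from $I$ to $J$. Scores for $f$ and $B$ differ by at most $3Th$. So the score of $z$ for $B$ is within $\eta$ of the optimum.

Let $\phi$ equal $-\sigma\eta$ on $I$, $\sigma\eta$ on $J$, and $0$ outside $I^*\cup J^*$, with linear interpolation. Adding $\phi$ to $B$ raises the score of $z$ by $4\eta$. Any other member of $\mathcal Z_\mu$ gains at most $2\eta$, unless it starts a $\sigma$-segment in $I^*$ and ends one in $J^*$. In that case the two segments coincide, because the two boundaries are less than $2\mu$ apart. Therefore $B+\phi\in\mathcal E$.

We have $\int\phi'^2=4\eta^2/R=L^{-2}$. With $Z=\int\phi'\,dB$, the Cameron–Martin formula gives
$$\mathbb P\{B+\phi\in\mathcal E\}\le e\,\mathbb P(\mathcal E)+\mathbb E[e^Z;Z>1]\le e\,\mathbb P(\mathcal E)+Ce^{-cL^2}.$$
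Each cell accounts for at most $C(R/r)^2\le CL^{16}$ boxes. By (6),
$$K(r,T)\le CL^{16}r^{-1/2}e^{-cT}+Ce^{-cL^2},$$
which suffices in this range.

**Case 2: $T\le L^{1/3}$.** Outside an event of probability $Ce^{-cL^2}$, we have
$$|B(t)-B(t')|\le L\max\{|t-t'|,r\}^{1/2}\qquad\text{on }[0,T].$$
Assume this bound, and let $f,\mu,z$ witness a nearly critical box. Let $t_1<\dots<t_k$ be the boundaries of $z$, so that $k\le T$. Round $\mu$ and the $t_i$ down to $\mu',t_i'\in r\mathbb Z$, and put
$$g_i'=t'_{i+1}-t_i'-\mu'\ge0,\qquad \hat g_i=\min\big\{\tfrac12,\max\{3r,\,g_i'-2r\}\big\}.$$
At least two of the $\hat g_i$ equal $3r$. If $\hat g_i>3r$, then the $i$th slack of $z$ is at least $\hat g_i$.

We bound the probability that given rounded data arise. The increments of $B$ within distance $1/2$ of different $t_i'$ are independent. Let $3r=\rho_0<\dots<\rho_q=1/2$ list the values $\hat g_i$ together with these two endpoints. For $1\le j\le q$, split the boundaries into *clusters* by cutting at each gap with $\hat g_i\ge\rho_j$.

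In a cluster, move the last boundary right by $d'$, and move the preceding $\min\{\text{size}-1,2\}$ boundaries right by $d$, where $\rho_{j-1}\le d\le d'\le\rho_j$. The move is valid, so it does not increase the score for $f$. Write $d_i$ for the displacements. The modulus bound and $\|f-B\|<h$ give, for all such $d,d'$,
$$\sum_{i\text{ moved}}\sigma_i\big(B(t_i'+d_i)-B(t_i'+\rho_{j-1})\big)\le CL\sqrt{\rho_{j-1}} .$$
By Lemma 4, this event has probability at most $CL^2(\rho_{j-1}/\rho_j)^{\beta/2}$. Here $\beta$ is $1$, $3/2$ or greater than $8/5$, according as the cluster has one, two or more boundaries. (If $\rho_j\le2\rho_{j-1}$, the bound is trivial.) Moving the first boundaries of the cluster to the left gives a second event with the same bound.

Over all $j$ and all clusters there are at most $2T^2$ such events. They depend on disjoint increments, so they are independent.

The two gaps with $\hat g_i=3r$ are never cut. So for each $j$ there is either a cluster of size at least three or two clusters of size two. The sum of $\beta$ over the clusters is therefore at least
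$$\#\{\text{clusters}\}+\tfrac35=\tfrac85+\#\{i\colon\hat g_i\ge\rho_j\}.$$
The product over $j$ telescopes, and the rounded data have probability at most
$$(CL^2)^{2T^2}(6r)^{8/5}\prod_i\frac{3r}{\hat g_i}.$$

There are at most $CTr^{-2}$ choices of $(\mu',t_1')$. The sum of $3r/\hat g_i$ over $g_i'$ is at most $C(L+T)$. Each set of rounded data accounts for at most $CT$ boxes. Summing also over $k$, we obtain
$$K(r,T)\le L^{CT^2}r^{-2/5}+Ce^{-cL^2}\le r^{-2/5-o(1)},$$
which completes the proof. □

Let $g_1\le g_2$ be the two smallest slacks of a segmentation, with the value $\infty$ for a missing segment. By Lemma 2(a), almost surely the optimal segmentation is unique for almost every $\mu$. In the next lemma, $g_1$ and $g_2$ refer to it.

**Lemma 6.** *There is a function $\delta(r)\to0$ such that, for $\varepsilon<r$,*
$$\sum_TT\,\mathbb E\Big[\big|\{\mu\in[1,2]\colon g_1<\varepsilon,\ g_2\le4r\}\big|;\ \mathcal G_T\Big]\le\delta(r)\sqrt\varepsilon .$$

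*Proof.* Let $\rho$ range over the powers of 2 in $(\varepsilon,r]$. Either $g_2\le4\rho$ for the smallest $\rho$, or $2\rho<g_2\le4\rho$ for some $\rho$. In both cases the shortest segment occupies a box of mesh $\rho$ that is critical for $B$, and $w\in[0,5\rho]$.

In the first case $\rho\le2\varepsilon$, so the expected measure is at most $5\rho K(\rho,T)\le C\sqrt{\varepsilon\rho}\,K(\rho,T)$.

In the second case the segmentation fits the box, and $w\in\mathcal R_\varepsilon$ by (5). Fix a box $b$, and define $h$ and $\Omega$ with $\rho$ in place of $r$. Let $B^\circ$ be $B$ with its increments in the windows of $b$ set to zero, so that $\|B-B^\circ\|\le\Omega$. Let $E^\circ$ be the event that $b$ is critical for some $f$ with $\|f-B^\circ\|<h/2$. This event is independent of $(W,W')$.

On $\{\Omega<h/2\}$, criticality for $B$ implies $E^\circ$, and $E^\circ$ implies near criticality. Since $\mathbb P\{\Omega<h/2\}\ge1/2$, we get
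$$\mathbb P(E^\circ)\le2\,\mathbb P\{b\text{ is nearly critical}\}.$$
By Lemma 3(b), the total contribution of $\{\Omega<h/2\}$ over all boxes is at most $C\sqrt{\varepsilon\rho}\,K(\rho,T)$.

On $\{\Omega\ge h/2\}$, enlarge $\mathcal G_T$ by requiring only that there be no anchor $j\in(0,T)$ for which $[j-10,j+10]$ misses the windows. The enlarged event is independent of $(W,W')$ and has probability at most $Ce^{-cT}$. By Lemma 3(c), the total contribution is at most $CTe^{-cT}\rho\sqrt\varepsilon$.

By Lemma 5, we may take $\delta(r)=C\sum_{\rho\le r}\big(e^{-c\log^{1/3}(1/\rho)}+\rho\big)$, with the sum over powers of 2. □

## 5 Lengths near the cutoff

On $\mathcal G_T$, the function $\Phi$ is continuous and nonincreasing. We now compare the measure $|d\Phi|$ with the local measures $dM_b$. Call $\mu$ *regular* if there is exactly one optimal segmentation.

**Lemma 7.** *Almost surely on $\mathcal G_T$, the following hold for every box $b$.*

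*(a) For $dM_b$-almost every $w\le5r$ with $\mu\in[1,2]$, either $\mu$ is regular or no optimal segmentation fits $b$.*

*(b) If $\mu$ is regular and its optimal segmentation fits $b$, then $\Phi(\mu)-2M_b(w)$ is constant near $\mu$.*

*(c) $|d\Phi|$-almost every $\mu$ is regular, with $g_1=0<g_2$.*

*Proof.* (a) By Fubini's theorem, it suffices to take $w=D(x)$ for a fixed $x$. Then $\mu$ is determined by the increments in the windows. By Lemma 2(a), all optimal segmentations agree outside the windows. If one of them fits $b$, then each has exactly one boundary in each window, and this pair of boundaries attains $M_b(w)$. By §3.1, only one pair does so.

(b) For $\mu'$ and $\mu''$ near $\mu$, the optimal segmentations are close to the one at $\mu$, so they fit $b$. Exchanging their pairs $(u,v)$ keeps all the other slacks positive. By optimality, the remaining boundaries contribute the same score in both.

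(c) First consider the values of $\mu$ at which some optimal segmentation has $g_2=0$. For every $r$, they are covered by intervals of length $5r$, one for each critical box. By Lemma 2(b) and Lévy's modulus of continuity, each interval has $|d\Phi|$-measure $O(L\sqrt r)$. Lemma 5 gives $L\sqrt r\,K(r,T)\to0$. So these values form a $|d\Phi|$-null set.

At any other $\mu$, take an optimal segmentation. A boundary that does not border a segment of slack zero is a local extremum of $B$, and $B$ has only countably many local extreme values.

If $g_1>0$, then $\Phi(\mu)$ therefore lies in a countable set. If $g_1=0<g_2$, then the segmentation fits some box $b$ of small mesh, and $\Phi(\mu)-2M_b(w)$ lies in a countable set. If moreover $\mu$ is not regular, then $M_b(w)$ lies in a Lebesgue-null set by (a).

There are countably many boxes of all meshes. Hence $\Phi$ maps the remaining exceptional values of $\mu$ into a Lebesgue-null set. Since $\Phi$ carries $|d\Phi|$ to Lebesgue measure, (c) follows. □

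*Proof of Theorem 2.* Fix $\mu_1\in(1,2)$ and $r$. For a segmentation in $\mathcal Z_\mu$, define the weight
$$\chi=(1-g_1/r)^+\cdot\min\big\{1,\,(g_2/(2r)-1)^+\big\}.$$
Let $\theta(x)=(1-|x-1|)^+$. Put $\chi_b=\chi\,\theta(u/r)\,\theta(v/r)$ if the shortest segment occupies $b$, and $\chi_b=0$ otherwise. The weight $\chi_b$ is continuous in the segmentation and in $\mu$, and it is positive only if the segmentation fits $b$. For optimal segmentations on $\mathcal G_T$, we have $\sum_b\chi_b=\chi$.

Let $F_b$ be the maximum of $\chi_b$ over the optimal segmentations if $B\in\mathcal G_T$ and $\mu\in[1,\mu_1]$, and let $F_b=0$ otherwise. The boundary of $\mathcal G_T$ has probability zero, and $dM_b$ has no atoms. Away from that boundary and from $\mu\in\{1,\mu_1\}$, the function $F_b$ is continuous in $(B,\mu)$ at regular points and at points where no optimal segmentation fits $b$. This is because limits of optimal segmentations are optimal. By Lemma 7(a), $F_b$ is thus continuous almost everywhere for $\mathbb P(d\omega)\,dM_b$.

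Condition on the increments outside the windows, and apply (5) and Lemma 3(a), with Lemma 3(b) for domination. By Lemma 7, $2\int F_b\,dM_b=\int F_b\,|d\Phi|$. Summing over the boxes gives
$$\lim_{\varepsilon\to0}\frac1{\sqrt\varepsilon}\,\mathbb E\Big[\int_1^{\mu_1}\chi\,\mathbf 1\{g_1<\varepsilon\}\,d\mu;\ \mathcal G_T\Big]
=\frac\kappa2\,\mathbb E\Big[\int_1^{\mu_1}\chi\,|d\Phi|;\ \mathcal G_T\Big].\tag7$$
Enlarge $\mathcal G_T$ as in the proof of Lemma 6. Lemma 3(b) then bounds the expression under the limit by $CTr^{-2}e^{-cT}$. So (7) may be summed over $T$.

For $\varepsilon<r$,
$$\chi\,\mathbf 1\{g_1<\varepsilon\}\le N_\varepsilon(\mu)\le\frac{\chi\,\mathbf 1\{g_1<\varepsilon\}}{1-\varepsilon/r}+T\,\mathbf 1\{g_1<\varepsilon,\ g_2\le4r\}.$$
Let $\varepsilon\to0$ and then $r\to0$. Lemma 6 removes the last term. By Lemma 7(c), $\chi\to1$ almost everywhere for $|d\Phi|$, so the right side of (7) tends to $\frac\kappa2\,\mathbb E[\Phi(1)-\Phi(\mu_1);\mathcal G_T]$.

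Write $G(\varepsilon)=\nu([1,1+\varepsilon))$. The two identities in (1) now give
$$\int_1^{\mu_1}G(\varepsilon/\mu)\,\frac{d\mu}\mu\sim\frac{\kappa\gamma}2\big(1-\mu_1^{-1/2}\big)\sqrt\varepsilon .$$
The left side lies between $G(\varepsilon/\mu_1)\log\mu_1$ and $G(\varepsilon)\log\mu_1$. Letting $\mu_1\to1$, we conclude that $G(\varepsilon)/\sqrt\varepsilon\to\kappa\gamma/4=\gamma/\Gamma(3/4)^2$. □

## 6 Conclusion

We determined what the isochore distribution reports on a balanced sequence when the minimum length is large. It produces a confidently labeled mosaic, whose segment lengths accumulate at the cutoff according to an explicit square-root law. The limit is the same for independent letters as for balanced sequences with short-range structure. Thus neither high posterior confidence nor an excess of segments near $m$ shows, on its own, that a sequence is heterogeneous. This does not say that chromosome 19 is homogeneous. It identifies an effect of the method that such an inference has to rule out.

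The constant $\gamma$ has no closed form that we know of, and our results do not give a rate of convergence in $m$. We have also not treated ties among three or more classes, or long-range correlations. For fractional Brownian scores with Hurst index $\alpha$, the scaling argument suggests the exponent $1-\alpha$ in place of $1/2$, but we have not proved this.
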